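# Reaching the Counterfactual Fairness Frontier by Recursively Combining Counterfactual Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual Fairness (CF) asks that a prediction stay the same when an individual's sensitive attribute is changed. In an invertible causal model, the best fair predictor is an average of one factual and one counterfactual prediction. We determine what this plug-in approach can achieve without invertibility, along the whole trade-off between risk and total effect. Let $\eta$ bound the probability that two sampled counterfactuals of one individual differ. Suppose we want total effect at most $\sigma$ while matching, to a fixed tolerance, the risk of the best predictor with total effect $\tau\le\sigma$. We prove that the number of queries needed is
$$\exp\big(\widetilde\Theta(1+\sqrt{\eta\tau}/\sigma)\big),$$
where the tilde hides one factor of $\log(1/\sigma)$. The upper bound needs no smoothness and does not depend on the dimension. The lower bound holds for all adaptive methods, even when they are given the Bayes predictor and exact counterfactuals. The same law governs the cost of estimating the price of fairness. Thus the optimal frontier costs $\exp(\widetilde\Theta(\tau^{-1/2}))$ queries in general, and a polynomial budget loses a square root in total effect. Large mutual information between features and latent variables does not remove this barrier. Latent Gaussian models avoid it in every dimension.

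## 1 Introduction

When a machine learning model helps to decide who is hired, treated or given a loan, an applicant may ask whether the decision would have differed had they belonged to another demographic group. Counterfactual Fairness (CF) requires that it would not (Kusner et al., 2017). This requirement costs accuracy. One would like to know how much it must cost, and how to build a predictor that pays no more.

Zhou et al. (2024) answered both questions for perfect CF in invertible causal models. There the features and the sensitive attribute determine the latent variables, so each individual has a single counterfactual. Their Plug-in Counterfactual Fairness method (PCF) averages the Bayes predictor over the factual point and that counterfactual. It is optimal, its excess risk has a closed form, and it treats the predictor as a black box. They note that invertibility can be restrictive, and suggest that high mutual information between features and latent variables should do in its place.

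Without invertibility, counterfactuals are random, and perfect CF is often not a useful target. For example, if the two potential feature vectors have a positive joint density, only constants have zero total effect. The object of interest is then the whole *frontier*: the least risk available at each level $\tau$ of total effect. Each individual is now linked to many counterfactuals, and those to many more, so the problem no longer splits into pairs. It is not evident that any bounded number of predictions can be combined into a near-optimal one.

We show that a bounded number suffices, and we find that number up to a logarithm in the exponent. Our contributions are these.

1. We give a plug-in method that attains every point $\tau>0$ of the frontier, to any risk tolerance, without invertibility (Theorem 3.4).
2. We prove a matching lower bound (Theorems 3.5 and 3.6). Below it, no method can tell a model in which fairness is almost free from one in which fairness removes almost all predictive power.
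3. We show that a polynomial budget requires, in the worst case, residual latent entropy of order $\tau$ up to logarithms (Corollary 3.7). Latent Gaussian models admit a polynomial budget with no such condition (Theorem 3.8).
4. We show that errors in the causal model and in the predictor do not accumulate over the queries (Proposition 3.9).

## 2 Preliminaries

**Notation.** The sensitive attribute is $A\in\{0,1\}$, with known probabilities $p_a>0$. The features are $X$, the latent variables are $U$, and the target is $Y$. All spaces are standard Borel. A *point* is $v=(x,a)$, and a *predictor* maps points to $[0,1]$. We use squared loss with $Y\in[0,1]$, or cross-entropy loss with $Y\in\{0,1\}$. The Bayes predictor is $\phi^*(x,a)=\mathbb E[Y\mid X=x,A=a]$. The excess risk of $f$ is
$$\mathcal E(f)=\mathbb E\,d\big(\phi^*(X,A),f(X,A)\big),$$
where $d(m,t)$ is $(m-t)^2$ or the binary Kullback–Leibler divergence. Put $\ell_0=d(1,\frac12)$, which is $1/4$ or $\log2$. The constant predictor $\frac12$ always has excess risk at most $\ell_0$. Logarithms are natural, and $C$ denotes absolute constants.

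**Counterfactual.** In a structural causal model (Pearl, 2009), $X=F(U,A)$. Setting $A=a$ produces the point $V_a=(F(U,a),a)$. For $v=(x,a)$, let $P(v,\cdot)$ be the law of $V_{1-a}$ given $X=x$ and $A=a$. A draw from $P(v,\cdot)$ is a *counterfactual of $v$*.

**Counterfactual Fairness.** We measure unfairness as Zhou et al. (2024) do.

**Definition 2.1 (Total effect and frontier).** The total effect of $f$ is $\mathrm{TE}(f)=\mathbb E|f(V_0)-f(V_1)|$. The frontier, or price of fairness, is
$$\Delta(\tau)=\inf\{\mathcal E(g):\mathrm{TE}(g)\le\tau\}.$$

For a randomized predictor, $\mathcal E$ and $\mathrm{TE}$ also average over its seed, which is independent of the individual. Our results hold whether the seed is shared between the two worlds or drawn afresh.

## 3 Counterfactual Fairness via Recursive Output Combination

### 3.1 Problem Setup

We keep the independence assumption of Zhou et al. (2024) and drop invertibility.

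**Assumption 3.1.** $A$ and $U$ are independent.

**Definition 3.2 (Ambiguity).** Let $V'$ and $V''$ be two independently drawn counterfactuals of $(X,A)$. The ambiguity of the model is $\frac12\sum_a\Pr(V'\ne V''\mid A=a)$.

Invertible models have ambiguity $0$, and every model has ambiguity at most $1$.

A *plug-in method* accesses the model through three kinds of query:

- evaluate $\phi^*$ at a point;
- draw a counterfactual of a point;
- draw a fresh individual $(X,A,Y)$.

It may be randomized and adaptive, and its computation is unrestricted. Its *budget* is the largest number of queries behind one output, including any used for training.

**Definition 3.3 (Tasks).** Let $0\le\tau\le\sigma$, $0<\sigma\le\frac12$ and $0<\delta\le\frac1{10}$.

- *Prediction:* given a test point, output $\hat Y$ so that $\mathrm{TE}(\hat Y)\le\sigma$ and $\mathcal E(\hat Y)\le\Delta(\tau)+\delta$.
- *Price estimation:* with probability at least $2/3$, output a number in $[\Delta(\sigma)-\delta,\ \Delta(\tau)+\delta]$.

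These parameter ranges apply throughout. The case $\sigma=\tau$ asks for the frontier itself. All proofs are in Appendix A.

### 3.2 Optimal Trade-off and Its Inherent Cost

Let $\pi$ be the law of $(V_0,V_1)$ listed in uniformly random order, and let $\mu$ be its marginal. By Assumption 3.1, $\pi(dv,dv')=\mu(dv)P(v,dv')$, and the law of $(X,A)$ has density $2p_a$ with respect to $\mu$. Since $\pi$ is symmetric, repeated counterfactuals form a reversible Markov chain. Norms of functions on points refer to $\mu$, and norms of functions on pairs refer to $\pi$. Define
$$Df(v,v')=f(v)-f(v'),\qquad D^*e(v)=\int\big(e(v,v')-e(v',v)\big)P(v,dv').$$
Then $\mathrm{TE}(f)=\|Df\|_1$, the operator $D^*$ is the adjoint of $D$, and $D^*D=2(I-P)$.

Our method maintains a pair $y=(f,e)$, viewed as one function on points and pairs. Here $f$ is a prediction, and $e(v,v')$ is the gap permitted between $v$ and $v'$. The two are reconciled by averaging along a counterfactual chain of geometric length. For a parameter $\nu\in(0,1]$, put $\beta=2/(2+\nu^2)$ and
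$$\Pi(f,e)=(h,Dh),\qquad h=\sum_{j\ge0}(1-\beta)\beta^jP^j\big(f+\nu^{-2}D^*e\big).\tag{1}$$
Also let $S_\theta(t)=\operatorname{sign}(t)\min\{1,(|t|-\theta)_+\}$.

> **Algorithm 1: Recursive PCF**
>
> **Input:** a test point, query access to the model, and $\tau,\sigma,\delta,\eta,\nu$.
>
> Set $\alpha=\delta/4$, $\ N=\lceil6\alpha^{-3/2}\sqrt\eta\,\nu/\sigma+12\alpha^{-5/2}\rceil$ and $s_0=0$. For $k=0,\dots,N-1$:
>
> 1. *Fit.* For $v=(x,a)$, let $f_k(v)$ minimize $\frac{2p_a}{N\alpha}d(\phi^*(v),t)+\frac12(t-s_k(v))^2$ over $t\in[0,1]$.
> 2. *Allocate gaps.* Let $e_k(v,v')=S_\theta(s_k(v,v'))$, with the least $\theta\ge0$ for which $\|e_k\|_1\le\tau$.
> 3. *Combine.* With $y_k=(f_k,e_k)$, set $s_{k+1}=(2\Pi-I)(2y_k-s_k)$.
>
> Let $\bar y=(\bar f,\bar e)$ be the average of the $y_k$, and write $\Pi\bar y=(h,Dh)$. Set $f^\sharp=\frac12(h+Ph)+\frac14D^*\bar e$.
>
> **Output:** $\psi(f^\sharp)$ at the test point, where $\psi(t)=\frac\alpha2+(1-\alpha)\min\{1,t_+\}$.

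None of these functions is stored. Each required value is estimated by recursive sampling, as specified in Appendix A.2. The definition of $f^\sharp$ is a PCF-like average corrected by the permitted gaps. This last step is what lets the method benefit from low ambiguity.

**Theorem 3.4.** *Suppose the ambiguity is at most $\eta\le1$, and let $\sigma\le\nu\le1$. Algorithm 1 can be implemented with budget $(\sigma\delta)^{-CN}$ so that $\mathrm{TE}(\hat Y)\le\sigma$ and*
$$\mathcal E(\hat Y)\le\mathcal E(g)+\delta\quad\text{for every predictor $g$ with }\|Dg\|_1\le\tau,\ \|Dg\|_2\le\nu.$$
*In particular, the choice $\nu=\max\{\sqrt\tau,\sigma\}$ gives $\mathcal E(\hat Y)\le\Delta(\tau)+\delta$.*

With this choice, the number of rounds is governed by
$$\Lambda=\frac{\sqrt{\eta\tau}}{\sigma}.$$
The next result shows that exponential dependence on $\Lambda$ is unavoidable.

**Theorem 3.5.** *For each $\zeta\in(0,\frac1{10})$ there is $c>0$ with the following property. If $\eta\le1$ and $\Lambda\ge1/c$, there are random models $\mathcal M^0$ and $\mathcal M^1$ on a common finite feature space, each with ambiguity at most $\eta$, such that:*

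1. *In $\mathcal M^0$, $\Delta(\tau)\le\zeta$. In $\mathcal M^1$, $\Delta(\sigma)\ge\ell_0-\zeta$ with probability at least $1-\zeta$.*
2. *For any method with budget $e^{c\Lambda}$, the laws of its output under $\mathcal M^0$ and $\mathcal M^1$ are within total variation distance $\zeta$.*
3. *If such a method guarantees $\mathrm{TE}\le\sigma$ on all models with ambiguity at most $\eta$, its expected excess risk on $\mathcal M^0$ is at least $\ell_0-\zeta$.*

*This remains true if a query may also evaluate $F$ or list the entire posterior of $U$. In both models $H(U\mid X,A=a)\le\frac\eta2\log\frac{6e}\eta$ for each $a$, and $I(U;X\mid A)$ can be made arbitrarily large.*

By part 3, a method below the threshold does essentially no better than a constant, although a predictor with total effect $\tau$ is almost Bayes optimal. Together the two theorems give our main result.

**Theorem 3.6 (Cost of the frontier).** *Fix either loss and either task of Definition 3.3. Let $Q^*$ be the least budget that solves the task on all models with ambiguity at most $\eta\le1$. There are absolute constants $c,C>0$ such that*
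$$\log Q^*\le C\big(\delta^{-3/2}\Lambda+\delta^{-5/2}\big)\log\frac1{\sigma\delta},\qquad\text{and}\qquad\log Q^*\ge c\Lambda\ \text{ whenever }\Lambda\ge C.$$

For fixed $\delta$ and $\tau\to0$, this gives the following budgets.

| Ambiguity | Total effect allowed | Budget |
|---|---|---|
| unrestricted | $\tau$ | $\exp(\widetilde\Theta(\tau^{-1/2}))$ |
| unrestricted | $\tau^b$, with $\frac12<b<1$ | $\exp(\widetilde\Theta(\tau^{1/2-b}))$ |
| unrestricted | $\sqrt\tau$ | polynomial in $1/\tau$ |
| at most $\eta$ | $\tau$ | $\exp(\widetilde\Theta(1+\sqrt{\eta/\tau}))$ |

In an invertible model, the price of perfect CF is the mean of a function of two predictions. Theorem 3.6 rules out a general analogue. No bounded statistic of polynomially many queries has a mean that uniformly approximates $\Delta(\tau)$.

### 3.3 When a Polynomial Budget Suffices

We can now examine one precise reading of the suggestion that mutual information may replace invertibility. What matters is the information still missing, measured against the fairness target.

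**Corollary 3.7.** *Fix $\delta$, take $\sigma=\tau\to0$, and let $H_{\rm res}=\max_aH(U\mid X,A=a)$. A budget polynomial in $1/\tau$ solves both tasks on all models with $H_{\rm res}\le\tau$. No polynomial budget solves either task on all models with $H_{\rm res}\le\tau\log^4(1/\tau)$, however large $I(U;X\mid A)$ is required to be.*

When the posterior of $U$ is continuous, $H_{\rm res}$ is infinite. An important class of such models is tractable for a different reason.

**Theorem 3.8.** *Suppose $U$ is a Gaussian vector and $X=\Psi_A(B_AU)$, for arbitrary matrices $B_0,B_1$ and injective measurable maps $\Psi_0,\Psi_1$. The mechanism for $Y$ is arbitrary. Then both tasks can be solved at $\sigma=\tau$ with budget $(\tau\delta)^{-C\delta^{-7/2}}$.*

The method is again Algorithm 1, and it need not know $B_a$ or $\Psi_a$. The bound does not depend on the dimension, or on how much of $U$ the matrices discard.

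### 3.4 Method with Incomplete Causal Knowledge

In practice the queries are answered by an estimated model and a pretrained predictor $\hat\phi$. Their errors are not multiplied by the number of queries.

**Proposition 3.9.** *Run Algorithm 1 with $\nu=\max\{\sqrt\tau,\sigma\}$, with $\hat\phi$ in place of $\phi^*$, and with all samples drawn from an estimated model. Suppose that model satisfies Assumption 3.1, has the true $p_a$, and has ambiguity at most $\eta$. Suppose its law of $(V_0,V_1)$ is within total variation distance $\varepsilon_1\le\tau$ of the truth, and that $\mathbb E|\hat\phi-\phi^*|\le\varepsilon_2$. Then in the true model $\mathrm{TE}(\hat Y)\le\sigma+\varepsilon_1$. For squared loss,*
$$\mathcal E(\hat Y)\le\Delta(\tau-\varepsilon_1)+\delta+2\varepsilon_1+2\varepsilon_2.$$

## 4 Related Works

**Methods for Fairness.** Kusner et al. (2017) and Zuo et al. (2023) obtain CF by restricting the inputs of the predictor. Russell et al. (2017) and Garg et al. (2019) penalize counterfactual gaps during training. The closest work to ours is that of Zhou et al. (2024), whose losses, metric and plug-in viewpoint we adopt. Arévalo and Oliva (2026) and Matton et al. (2026) also combine predictions at edited inputs, using one layer of edits. Petersen et al. (2021) post-process for individual fairness by Laplacian smoothing on a given finite graph.

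**Inherent Trade-offs.** For demographic parity, frontiers are described by optimal transport (Chzhen and Schreuder, 2022; Xian et al., 2023). Generali Lince et al. (2026) derive exact and relaxed optimal predictors for a version of CF with resampled noise. They assume that a latent variable can be recovered from the observations, and they compare prediction laws conditional on it. We assume no recoverable latent variable and measure the total effect. Fawkes and Evans (2023) show that exact counterfactual invariance can force a function to be constant. We know of no published result that attains the total-effect frontier in general models with a dimension-free budget, or that bounds this budget from below.

**Local Algorithms and Optimization.** Computing $\Delta$ is a form of total variation denoising (Rudin et al., 1992), and is related to minimum cuts. Csóka (2010) approximates maximum flow locally in bounded-degree networks. Several of our tools come from this area.

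- Steps 1–3 are Peaceman–Rachford splitting (Lions and Mercier, 1979), whose averaged convergence analysis is standard (Davis and Yin, 2016).
- Saving a square root by solving Laplacian systems is an idea from electrical-flow algorithms (Christiano et al., 2011; Lee et al., 2013).
- Recursive sampling at a cost independent of the state space is due to Kearns et al. (2002).
- Jin et al. (2023) compare short and long cycles with random jumps to prove lower bounds for spectrum estimation from random walks. Behnezhad et al. (2023) prove adaptive lower bounds for matching through hidden labels on a tree. Our lower bound uses both ideas.
- The proof of Theorem 3.8 adapts the subadditivity argument of Kindler and O'Donnell (2012), and gives a discrete-time relative of an inequality of Ledoux (1994).

What is new here is the matching pair of bounds, including their dependence on ambiguity, and their consequences for CF.

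## 5 Conclusion and Discussion

**Conclusion.** Combining factual and counterfactual predictions can attain the optimal trade-off without invertibility, provided that one also takes counterfactuals of counterfactuals. The cost is governed by $\sqrt{\eta\tau}/\sigma$. It persists with a perfect predictor and a perfect counterfactual sampler, so improving those two estimates cannot remove it.

**Remaining gaps.** For fixed $\delta$, our bounds differ by a factor of $\log(1/\sigma)$ in the exponent. We have not determined the optimal dependence on $\delta$.

**Practical use.** This work is theoretical and reports no experiments. The degrees of our polynomial budgets grow quickly as $\delta$ decreases, so the sampling scheme is not practical as it stands. The lower bound is a worst-case statement about query access. Methods that exploit known structure can avoid it, as Theorem 3.8 shows.

## A Proofs

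### A.1 Preliminary Facts

The function $d(m,\cdot)$ is nonnegative and convex, with $d(m,\frac12)<1$. It is $(2/\alpha)$-Lipschitz on $[\frac\alpha2,1-\frac\alpha2]$, which is the range of $\psi$. Since $2p_a\le2$, it follows that
$$\mathcal E(\psi(g))\le\mathcal E(g)+\alpha,\qquad|\mathcal E(f)-\mathcal E(f')|\le\tfrac4\alpha\|f-f'\|_1\tag{2}$$
for every predictor $g$ and all $f,f'$ with values in that range.

The next lemma is the only place where the upper bound uses ambiguity.

**Lemma A.1.** *Let $h\in L^2(\mu)$, $e\in L^2(\pi)$ and $h^\sharp=\frac12(h+Ph)+\frac14D^*e$. If the ambiguity is at most $\eta$, then*
$$\|Dh^\sharp\|_1\le\|e\|_1+\sqrt{2\eta}\,\|Dh-e\|_2,\qquad\|h^\sharp-h\|_2\le\tfrac12\|Dh-e\|_2.$$

*Proof.* Replacing $e$ by its antisymmetric part leaves $h^\sharp$ unchanged and increases neither $\|e\|_1$ nor $\|Dh-e\|_2$. So assume that $e$ is antisymmetric.

Let $r=Dh-e$ and $\bar r(v)=\int r(v,v')P(v,dv')$. Then $h^\sharp=h-\frac14D^*r=h-\frac12\bar r$, and Jensen's inequality gives the second claim. By antisymmetry of $r$,
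$$(Dh^\sharp-e)(v,v')=\tfrac12\big(r(v,v')-\bar r(v)\big)-\tfrac12\big(r(v',v)-\bar r(v')\big).$$
Let $V\sim\mu$, and let $V',V''$ be independent counterfactuals of $V$. Symmetry of $\pi$ and Jensen's inequality give
$$\|Dh^\sharp-e\|_1\le\mathbb E|r(V,V')-\bar r(V)|\le\mathbb E|r(V,V')-r(V,V'')|.$$
The last difference vanishes unless $V'\ne V''$, which has probability at most $\eta$. Its second moment is $2\|r\|_2^2-2\|\bar r\|_2^2$. The Cauchy–Schwarz inequality completes the proof. ∎

### A.2 Proof of Theorem 3.4

The last sentence of the theorem follows from the rest, because $|Dg|\le1$ implies $\|Dg\|_2^2\le\|Dg\|_1$. We first analyze the exact iteration and then its implementation. The only property of $\phi^*$ that we use is that it takes values in $[0,1]$.

**The steps as proximal maps.** Give $L^2(\mu)\times L^2(\pi)$ the norm
$$\|(f,e)\|^2=\|f\|_2^2+\nu^{-2}\|e\|_2^2.$$
The orthogonal projection of $(f,e)$ onto the subspace $\{(h,Dh)\}$ solves $(I+\nu^{-2}D^*D)h=f+\nu^{-2}D^*e$. The operator on the left equals $(I-\beta P)/(1-\beta)$, so this projection is the map $\Pi$ in (1).

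Let $\Phi(f,e)=\mathcal E(f)/(N\alpha)$ if $0\le f\le1$, $|e|\le1$ and $\|e\|_1\le\tau$, and let $\Phi=\infty$ otherwise. This function is proper, convex and lower semicontinuous. Steps 1 and 2 compute
$$y_k=\operatorname{prox}(s_k):=\arg\min_y\big\{\Phi(y)+\tfrac12\|y-s_k\|^2\big\}.$$
For $f_k$, this is pointwise minimization. For $e_k$, note that $S_\theta(t)$ minimizes $\frac12(u-t)^2+\theta|u|$ over $u\in[-1,1]$, and that either $\theta=0$ or $\|e_k\|_1=\tau$. Thus $\theta$ is a Lagrange multiplier for the constraint. It is finite because each $s_k$ is bounded.

**The exact iteration.** Fix $g$ as in the theorem. We may assume $\mathcal E(g)\le1$, since otherwise the constant $\frac12$ is a better competitor. Put $y^*=(g,Dg)$. Then $\Pi y^*=y^*$ and $\|y^*\|^2\le2$.

Since $s_k-y_k$ is a subgradient of $\Phi$ at $y_k$,
$$\Phi(y_k)-\Phi(y^*)\le\langle s_k-y_k,\ y_k-y^*\rangle.$$
The map $2\Pi-I$ is an isometry that fixes $y^*$. Hence
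$$\|s_{k+1}-y^*\|^2=\|2y_k-s_k-y^*\|^2=\|s_k-y^*\|^2-4\langle s_k-y_k,\ y_k-y^*\rangle.$$
Summing over $k$ and using convexity of $\mathcal E$ gives
$$\|s_N-y^*\|^2+\tfrac4\alpha\big(\mathcal E(\bar f)-\mathcal E(g)\big)\le2.$$
Therefore $\mathcal E(\bar f)\le\mathcal E(g)+\alpha/2$ and $\|s_N-y^*\|\le4/\sqrt\alpha$.

Step 3 also gives $(I-\Pi)s_{k+1}=(I-\Pi)(s_k-2y_k)$, so $(I-\Pi)s_N=-2N(I-\Pi)\bar y$. Since $(I-\Pi)y^*=0$,
$$\|\bar y-\Pi\bar y\|\le\kappa:=\frac2{N\sqrt\alpha}.$$
Thus $\|h-\bar f\|_2\le\kappa$ and $\|Dh-\bar e\|_2\le\kappa\nu$. The choice of $N$ ensures that $\kappa\le\alpha^2/6$ and $\sqrt\eta\,\kappa\nu\le\alpha\sigma/3$.

Let $f^\circ=\psi(f^\sharp)$. As $\|\bar e\|_1\le\tau\le\sigma$, Lemma A.1 gives
$$\mathrm{TE}(f^\circ)\le(1-\alpha)\big(\tau+\sqrt{2\eta}\,\kappa\nu\big)\le\sigma-\alpha\sigma/2.\tag{3}$$
The lemma also gives $\|f^\sharp-\bar f\|_2\le\frac32\kappa$. By (2),
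$$\mathcal E(f^\circ)\le\mathcal E(\bar f)+\alpha+6\kappa/\alpha\le\mathcal E(g)+\tfrac52\alpha.\tag{4}$$

It now suffices to produce $\hat Y$ in the range of $\psi$ with
$$\mathbb E|\hat Y(V)-f^\circ(V)|\le\alpha^2\sigma/4,\qquad V\sim\mu.\tag{5}$$
Indeed, (3), (5) and the triangle inequality give $\mathrm{TE}(\hat Y)\le\sigma$ under any coupling of the seeds. Likewise, (2), (4) and (5) give $\mathcal E(\hat Y)\le\mathcal E(g)+3\alpha$.

**Recursive sampling.** Unrolling Step 3 gives
$$s_k=2\sum_{j<k}\Big(\big(1+(-1)^{k-1-j}\big)\Pi y_j-y_j\Big).\tag{6}$$
We define randomized routines $\hat y_0,\dots,\hat y_{N-1}$ in order. Each takes a point or a pair and returns a value in $[-1,1]$, using fresh randomness on every call. Let $\tilde y_j=\mathbb E\hat y_j$, which is a deterministic function. Let $\tilde s_k$ be (6) with $\tilde y_j$ in place of $y_j$. Fix a sample size $M$.

To estimate $\Pi\tilde y_j$ at a point $v$, draw $J$ with $\Pr(J=i)=(1-\beta)\beta^i$. Take $J$ counterfactual steps from $v$ to reach $W$, and one more to reach $W'$. Return
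$$\hat y_j(W)+\nu^{-2}\big(\hat y_j(W,W')-\hat y_j(W',W)\big).$$
By (1), this is unbiased, and it is at most $3\nu^{-2}$ in absolute value. At a pair, take the difference of two such estimates.

Substituting into (6) gives an unbiased estimate of $\tilde s_k$ bounded by $B=26N\nu^{-2}$. It makes at most $7N$ calls to earlier routines, and $O(N\nu^{-2})$ further queries in expectation. Let $\hat s_k$ be the average of $M$ independent copies. At every argument,
$$\mathbb E|\hat s_k-\tilde s_k|\le\xi:=B/\sqrt M.$$

At a point, $\hat y_k$ applies Step 1 to $\hat s_k$. Scalar proximal maps are 1-Lipschitz, so the mean absolute error relative to $\operatorname{prox}(\tilde s_k)$ is at most $\xi$.

At a pair $z$, the routine first draws $z_1,\dots,z_M\sim\pi$. Each draw uses a fresh individual, one counterfactual and a random ordering. Define
$$\hat\chi(t)=\frac1M\sum_i|S_t(\hat s_k(z_i))|,\qquad\chi(t)=\int|S_t(\tilde s_k)|\,d\pi.$$
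Let $\hat\theta$ and $\theta$ be the least $t\ge0$ at which these functions are at most $\tau$, respectively. The routine returns $S_{\hat\theta}(\hat s_k(z))$.

To bound its error, note that $S_t$ is 1-Lipschitz and that $|S_t(u)|=\int_t^{t+1}\mathbf 1\{|u|>w\}\,dw$. An empirical frequency has mean absolute error at most $1/(2\sqrt M)$. Hence
$$\mathbb E\sup_t|\hat\chi(t)-\chi(t)|\le\xi+\int_0^B\frac{dw}{2\sqrt M}\le2\xi.$$
By continuity, $\chi(\theta)=\min\{\tau,\chi(0)\}$ and $\hat\chi(\hat\theta)=\min\{\tau,\hat\chi(0)\}$. Since $|S_t(u)|$ is monotone in $t$,
$$\int|S_{\hat\theta}(\tilde s_k)-S_\theta(\tilde s_k)|\,d\pi=|\chi(\hat\theta)-\chi(\theta)|\le2\sup_t|\hat\chi(t)-\chi(t)|.$$
So for $z\sim\pi$, the mean absolute error of $\hat y_k(z)$ is at most $5\xi$. All values lie in $[-1,1]$, and therefore
$$\|\tilde y_k-\operatorname{prox}(\tilde s_k)\|\le\xi':=4\sqrt\xi/\nu.$$

**Accumulated error and budget.** By construction, $\tilde s_{k+1}=(2\Pi-I)(2\tilde y_k-\tilde s_k)$. Both $\operatorname{prox}$ and $2\operatorname{prox}-I$ are nonexpansive. Induction gives $\|\tilde s_k-s_k\|\le2k\xi'$, and hence $\|\tilde y_k-y_k\|\le2N\xi'$ for $k<N$.

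The linear map $\bar y\mapsto f^\sharp$ has norm at most $2$. Its value at the average of the $\tilde y_k$ has an unbiased estimate bounded by $B$: choose $k$ uniformly, draw one counterfactual of the test point, and use the estimates above. Average $M$ copies and apply $\psi$ to obtain $\hat Y$. The left side of (5) is then at most $\xi+4N\xi'$.

We have $\nu\ge\sigma$ and $N\le C\delta^{-5/2}/\sigma$. So some $M\le(\sigma\delta)^{-C}$ makes this error at most $\alpha^2\sigma/8$. Each routine makes $O(M^2N)$ calls to earlier routines, and $O(M^2N\nu^{-2})$ queries of its own in expectation. The expected total is at most $(\sigma\delta)^{-CN}$, uniformly over test points.

Finally, stop and return $\frac12$ if the count would exceed $8/(\alpha^2\sigma)$ times this bound. By Markov's inequality, this adds at most $\alpha^2\sigma/8$ to the error. This proves (5) with a worst-case budget of the stated form. ∎

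### A.3 Proof of Theorem 3.5

Counterfactuals in our models move along hidden cycles. In $\mathcal M^0$ the two outcomes lie on separate cycles, while in $\mathcal M^1$ the cycles are joined. The junction lies inside a long region where the Bayes predictor is constant, and rare random jumps prevent a method from following a path across that region.

**Construction.** Choose $\epsilon\le\frac1{10}$, with $1/\epsilon$ an integer, such that $13\epsilon\le\zeta$ and $2\epsilon+\epsilon\log(1/\epsilon)\le\zeta$. Set
$$q=\frac\eta6,\qquad n=\Big\lfloor\frac{\epsilon^2q}{66\sigma}\Big\rfloor,\qquad L=\frac{3n}\epsilon,\qquad\gamma=\frac1{\lceil q/\tau\rceil}.$$
We have $\eta/\tau\ge\eta/\sigma\ge\Lambda^2$. So for $\Lambda$ large in terms of $\epsilon$, we have $n\ge2$, $\gamma\le\frac12$, $\frac\tau{2q}\le\gamma\le\frac\tau q$, and
$$n\sqrt{\gamma\epsilon/6}\ge\epsilon^{5/2}\Lambda/1200.\tag{7}$$

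A *type* is a pair $(b,j)\in\mathcal T=\{0,1\}\times\mathbb Z_L$, consisting of a bit and a position. Positions $1,\dots,3n$ are *silent*, and positions $n+1,\dots,2n$ form the *core*. The label of a type is $\frac12$ at silent positions and $b$ elsewhere.

For $\iota\in\{0,1\}$, define a symmetric transition matrix $K_\iota$ on types as follows.

- With probability $\gamma$, jump to a uniformly random type.
- Otherwise, move the position by a uniformly random sign. The bit is unchanged, except that when $\iota=1$ it flips on crossing between positions $n+1$ and $n+2$.

Apart from the jumps, $K_0$ walks on two cycles of length $L$, and $K_1$ walks on one cycle of length $2L$.

Take $R$ feature values of each type, where $R$ is large and every $RK_\iota(t,t')$ is an integer. Let $\rho_0$ be the identity on these values. Draw three further permutations independently:

- $\rho_1$ is uniform among those sending exactly $RK_\iota(t,t')$ values of type $t$ to type $t'$, for all $t,t'$;
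- $\rho_2$ and $\rho_3$ are uniform among those preserving types.

Then rename the values by a uniform bijection with $\mathcal X=\{1,\dots,2LR\}$. Write $t(x)$, $b(x)$ and $m(x)$ for the type, bit and label of $x$.

In $\mathcal M^\iota$, the attribute $A$ is a fair coin and $U=(U_1,U_2)$ has independent coordinates. Here $U_1$ is uniform on $\mathcal X$, and $U_2$ takes the values $0,1,2,3$ with probabilities $1-3q,q,q,q$. Set
$$X=\begin{cases}U_1&\text{if }A=0,\\ \rho_{U_2}(U_1)&\text{if }A=1,\end{cases}\qquad Y\sim\mathrm{Bernoulli}(m(X)).$$

Then $X$ is uniform in each group and $\phi^*(x,a)=m(x)$. Given $(X,A)$, the coordinate $U_2$ keeps its prior law and determines $U_1$. So the ambiguity is at most $6q=\eta$. Also,
$$H(U\mid X,A=a)=H(U_2)\le3q\log(e/q),\qquad I(U;X\mid A)=\log(2LR),$$
as claimed.

**Fairness is cheap in $\mathcal M^0$.** Let $g(x,a)=\epsilon+(1-2\epsilon)b(x)$. Only a jump changes the bit, so $\mathrm{TE}(g)\le q\gamma\le\tau$. Silent positions have mass $\epsilon$. For either loss, $\mathcal E(g)\le2\epsilon+\epsilon\log(1/\epsilon)\le\zeta$.

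**Fairness is expensive in $\mathcal M^1$.** We use the following theorem of Friedman (2008). For any fixed $\epsilon'>0$, the 4-regular multigraph formed by two independent uniform permutations of $R$ elements has second adjacency eigenvalue at most $2\sqrt3+\epsilon'$, with probability tending to one as $R\to\infty$.

So for large $R$, with probability at least $1-\epsilon$, the graph formed by $\rho_2,\rho_3$ on every type has second eigenvalue at most $3.6$. Assume this event. For independent uniform $x,x'$ of one type and any function $u$, the spectral gap gives
$$\mathbb E(u(x)-u(x'))^2\le5\sum_{i=2,3}\mathbb E(u(x)-u(\rho_ix))^2.\tag{8}$$
Applying (8) to the indicators $\mathbf 1\{u>w\}$ and integrating over $w$ gives the same inequality with absolute values in place of squares.

Let $f$ satisfy $\mathrm{TE}(f)\le\sigma$, write $f_a=f(\cdot,a)$, and let $x$ be uniform on $\mathcal X$. Each value of $U_2$ has probability at least $q$. Thus $\mathbb E|f_0(x)-f_1(\rho_ix)|\le\sigma/q$ for each $i$. Combining this with the case $i=0$ gives
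$$\mathbb E|f_0(x)-f_0(\rho_ix)|\le2\sigma/q.$$
Let $\bar f(t)$ be the average of $f_0$ over type $t$. The absolute-value form of (8) gives $\mathbb E|f_0(x)-\bar f(t(x))|\le20\sigma/q$. Consequently,
$$\mathbb E|\bar f(t(x))-\bar f(t(\rho_1x))|\le42\sigma/q.$$
On the left, each edge of the single long cycle has weight at least $(1-\gamma)/(2L)\ge1/(4L)$. The increments around that cycle sum in absolute value to at least $2(\max\bar f-\min\bar f)$. Hence $\max\bar f-\min\bar f\le84L\sigma/q$.

It follows that $f$ is within $(21+42L)\sigma/q\le43L\sigma/q$ of a constant in $L^1$. The function $m-\frac12$ has mean zero and absolute value at most $\frac12$. Therefore the statistic $Z_f=(m(X)-\frac12)f(X,A)$ satisfies
$$\mathbb EZ_f\le22L\sigma/q\le\epsilon.\tag{9}$$

The tangent to $d(m,\cdot)$ at $\frac12$ has slope $-c_\ell(m-\frac12)$, where $c_\ell=2$ for squared loss and $c_\ell=4$ for cross-entropy. So in either model every predictor, randomized or not, satisfies
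$$\mathcal E(f)\ge(1-\epsilon)\ell_0-c_\ell\,\mathbb EZ_f.\tag{10}$$
Together, (9) and (10) give $\Delta(\sigma)\ge\ell_0-5\epsilon$. This proves part 1.

**Reduction to a forest.** A *probe* either names a new feature value and receives its label, or receives $\rho_i^{\pm1}(x)$ and its label for a value $x$ already seen. Every permitted query, including those added in the theorem, can be simulated with four probes. We omit probes whose answers are already known. Consider a method making at most $Q'$ probes.

Condition on the past probes and on the types of all values seen. Suppose $n_{tt'}$ arcs of $\rho_1$ from type $t$ to type $t'$ have been revealed. By symmetry, an unrevealed image of a value of type $t$ has type $t'$ with probability
$$\frac{RK_\iota(t,t')-n_{tt'}}{R-\sum_{t''}n_{tt''}}.$$
Given its type, the image is uniform among values with no revealed preimage. The same holds for $\rho_1^{-1}$, because $K_\iota$ is symmetric. It holds for $\rho_2^{\pm1}$ and $\rho_3^{\pm1}$ with the identity matrix in place of $K_\iota$. A newly named value is uniform among the unseen values. A newly discovered value receives a uniform unused name, which the method could generate itself.

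Let $R\to\infty$ with $Q'$ and all other parameters fixed. Up to $o(1)$ in total variation, uniformly over methods, the interaction is the following experiment. The method adaptively grows a forest of at most $Q'$ nodes and sees only their labels. Each new node is one of:

- a root, with uniform type;
- a *copy*, with the type of its parent;
- a *$K$-child*, with type drawn by $K_\iota$ from the type of its parent.

**The two forests are indistinguishable.** We mark some nodes as *masked*. A root, or a $K$-child produced by a jump, is masked exactly when it lands in the core. A copy inherits its parent's status. A $K$-child produced by a $\pm1$ step is masked if its parent is masked or if it lands in the core.

Define the *censored state* of a node to be $\star$ if it is masked, and its type otherwise. Censored states evolve by a rule that does not depend on $\iota$:

- An unmasked node lies outside the core, so a step from it cannot cross the edge on which $K_0$ and $K_1$ differ.
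- A $K$-child of a masked node is uniform outside the core with probability $\gamma(1-\epsilon/3)$, and is otherwise masked.

In the *censored experiment*, masked nodes display $\frac12$ and all other nodes display their true labels. The method's view in this experiment has the same law for both values of $\iota$. It agrees with the real view until some masked node occupies a position that is not silent. We bound the probability of this event in the censored experiment.

Condition on the method's seed and on the entire forest of censored states. The moves from masked parents to masked $K$-children affect no censored state, and hence no choice made by the method. They therefore remain independent under this conditioning. Each is a jump into the core with probability
$$\gamma'=\frac{\gamma\epsilon/3}{1-\gamma+\gamma\epsilon/3}\ge\frac{\gamma\epsilon}3,$$
and is otherwise a uniform $\pm1$ step.

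Fix a masked node. Trace its ancestry back to the latest jump into the core, or to the first node of its masked stretch. That ancestor lies in the core. The position of our node differs from the ancestor's by a sum of $J$ random signs. Here $\Pr(J\ge w)\le e^{-\gamma'w}$ for all $w>0$, and the signs are independent given $J$.

Leaving the silent positions requires a displacement greater than $n$. By Hoeffding's inequality, this has probability at most
$$e^{-\gamma'w}+2e^{-n^2/(2w)}=3e^{-n\sqrt{\gamma'/2}}\qquad\text{for }w=n/\sqrt{2\gamma'}.$$
Take a union bound over the nodes in both models, and use (7). The two real views are within total variation distance
$$6Q'\exp(-\epsilon^{5/2}\Lambda/1200)+o(1).$$
Set $Q'=4(e^{c\Lambda}+2)$. This distance is at most $\epsilon$ when $c$ is small in terms of $\epsilon$, $\Lambda\ge1/c$, and $R$ is large. This proves part 2.

**Prediction.** Suppose $\hat Y$ guarantees total effect at most $\sigma$. By Jensen's inequality, so does its mean over the seed. Applying (9) to that mean, and allowing for failure of the spectral event, gives $\mathbb EZ_{\hat Y}\le2\epsilon$ under $\mathcal M^1$.

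The variable $Z_{\hat Y}$ lies in $[-\frac12,\frac12]$ and can be generated with two extra queries. Hence $\mathbb EZ_{\hat Y}\le3\epsilon$ under $\mathcal M^0$. By (10), the expected excess risk there is at least $\ell_0-13\epsilon$. This proves part 3. ∎

### A.4 Proofs of Theorem 3.6 and Corollary 3.7

**Upper bound.** For prediction, apply Theorem 3.4 with $\nu=\max\{\sqrt\tau,\sigma\}$. Then $\sqrt\eta\,\nu/\sigma\le\Lambda+1$.

For price estimation, run that predictor with tolerance $\delta/2$. Its mean over the seed has total effect at most $\sigma$, so convexity gives
$$\Delta(\sigma)\le\mathcal E(\hat Y)\le\Delta(\tau)+\delta/2.$$
The variable $d(\phi^*,\hat Y)$ lies in $[0,\log(16/\delta)]$. By Chebyshev's inequality, its average over $\mathrm{poly}(1/\delta)$ independent runs on fresh individuals is within $\delta/2$ of $\mathcal E(\hat Y)$ with probability at least $2/3$.

**Lower bound.** Apply Theorem 3.5 with $\zeta=0.02$, and recall that $\ell_0\ge0.25$. A valid predictor has excess risk at most $0.12$ on $\mathcal M^0$, which contradicts part 3. A valid price estimate is at most $0.12$ with probability at least $2/3$ under $\mathcal M^0$. Under $\mathcal M^1$, the same event has probability at most $1/3+0.02$. This contradicts part 2. ∎

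**Corollary 3.7.** Two independent draws from a discrete law $(w_i)$ with entropy $H$ coincide with probability $\sum_iw_i^2\ge e^{-H}\ge1-H$. Applied to the posterior of $U$, this shows that the ambiguity is at most $H_{\rm res}$. If $H_{\rm res}\le\tau$, we may take $\eta=\tau$ and $\Lambda=1$ in Theorem 3.6.

For the second claim, take $\eta=\tau\log^3(1/\tau)$ in Theorem 3.5. For small $\tau$, the hard models have $H_{\rm res}\le\tau\log^4(1/\tau)$. Here $\Lambda=\log^{3/2}(1/\tau)$, so $e^{c\Lambda}$ exceeds every polynomial in $1/\tau$. ∎

### A.5 Proof of Theorem 3.8

We show that any competitor can be smoothed so that $\|Dg\|_2=O(\tau/\delta^2)$, at little cost in risk.

By injectivity and canonical correlation analysis, we may identify the features of $V_a$ with a standard Gaussian vector $Z_a$. The coordinate pairs $(Z_{0,i},Z_{1,i})$ are independent, with correlations $r_i\in[0,1]$. If the dimensions differ, pad the shorter vector with independent coordinates. This does not change $P$ on functions that ignore the padding.

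Write $g_a$ for the restriction of $g$ to group $a$, with subscripts modulo $2$. With coordinatewise products and $W$ standard Gaussian,
$$(Pg)_a(z)=\mathbb E\,g_{a+1}\big(rz+\sqrt{1-r^2}\,W\big).$$
We claim that for every predictor $g$ and integer $k\ge1$,
$$\mathrm{TE}(Pg)\le\mathrm{TE}(g),\qquad\|g-P^{k^2}g\|_1\le k\,\mathrm{TE}(g).\tag{11}$$

For the first inequality, let $(W_0,W_1)$ be an independent copy of $(Z_0,Z_1)$, and put $Z_a'=rZ_a+\sqrt{1-r^2}\,W_a$. Then $(Z_1',Z_0')$ has the law of $(Z_0,Z_1)$, and
$$(Pg)_0(Z_0)-(Pg)_1(Z_1)=\mathbb E\big[g_1(Z_0')-g_0(Z_1')\mid Z_0,Z_1\big].$$
Jensen's inequality gives the claim.

For the second, note that $j\mapsto r_i^{j^2}$ is positive definite on $\mathbb Z$. It is a Gaussian kernel when $0<r_i<1$, and a limit of such kernels otherwise. So there is a stationary Gaussian sequence $(G_j)$ with independent coordinates and $\operatorname{Cov}(G_{j,i},G_{l,i})=r_i^{(j-l)^2}$. Each consecutive pair has the law of $(Z_0,Z_1)$, in either order. By the triangle inequality,
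$$\mathbb E|g_a(G_0)-g_{a+k}(G_k)|\le k\,\mathrm{TE}(g).$$
Since $k^2\equiv k\pmod2$, we have $\mathbb E[g_{a+k}(G_k)\mid G_0]=(P^{k^2}g)_a(G_0)$. Jensen's inequality completes the proof of (11).

Now let $\mathrm{TE}(g)\le\tau$. Put $\alpha=\delta/4$, with $\psi$ defined accordingly, and set
$$k=\Big\lfloor\frac{\alpha^2}{8\tau}\Big\rfloor,\qquad\nu=\min\Big\{1,\frac{16\tau}{\alpha^2}\Big\}.$$
If $k=0$, then $\nu=1$ and $\|Dg\|_2\le\nu$ already. Otherwise let $\tilde g=\frac12(I+P)P^{k^2}g$. By (11), $\mathrm{TE}(\tilde g)\le\tau$ and $\|\tilde g-g\|_1\le2k\tau\le\alpha^2/4$. Since $P$ is a self-adjoint contraction and $\|g\|_2\le1$,
$$\|D\tilde g\|_2^2=2\langle\tilde g,(I-P)\tilde g\rangle\le\max_{|t|\le1}(1-t^2)\,t^{2k^2}\le k^{-2}\le\nu^2.$$
The predictor $\psi(\tilde g)$ obeys the same bounds on its $L^1$ and $L^2$ gaps. By (2), its excess risk is at most $\mathcal E(g)+\delta/2$.

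Apply Theorem 3.4 with this $\nu$, with $\eta=1$ and $\sigma=\tau$, and with tolerance $\delta/2$. Since $\nu/\tau=O(\delta^{-2})$, it uses $N=O(\delta^{-7/2})$ rounds. Price estimation follows as in Appendix A.4. ∎

### A.6 Proof of Proposition 3.9

The proof of Theorem 3.4 applies to the estimated model with $\hat\phi$ in place of $\phi^*$. Total effect is the expectation of a $[0,1]$-valued function of $(V_0,V_1)$. It therefore differs by at most $\varepsilon_1$ between the two models, which gives the fairness bound.

Let $g$ have true total effect at most $\tau-\varepsilon_1$. Its estimated total effect is at most $\tau$. Hence
$$(\hat\phi-\hat Y)^2-(\hat\phi-g)^2$$
has mean at most $\delta$ in the estimated model. This quantity lies in $[-1,1]$, so its true mean is at most $\delta+2\varepsilon_1$. Replacing $\hat\phi$ by $\phi^*$ changes it by $2(\hat\phi-\phi^*)(\hat Y-g)$, whose mean is at most $2\varepsilon_2$. Taking the infimum over $g$ completes the proof. ∎
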